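# How Much Does Inference Cost a Leader? Short Proofs of the Inferability Bounds for Repeated Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A follower who learns a leader's mixed strategy from past play responds to an estimate, and the leader may lose return as a result. Karabag, Smith, Mehr, Fridovich-Keil, and Topcu bound this loss in terms of the number of interactions and the randomness of the strategy. We give short, self-contained proofs of their bounds. Each static bound is the expectation of one pointwise inequality. For maximum entropy followers, we differentiate the leader's return and apply the Cauchy–Schwarz inequality once. This step also works in dynamic games, where it replaces the simulation lemma. The proofs remove a factor equal to the number of follower actions from the static maximum entropy bound, and they lower the horizon exponent in the dynamic bound from 2 to 3/2. The published dynamic bound is false for small continuation probabilities, and we correct it.

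## I. Introduction

An agent that commits to a randomized strategy often has no way to announce it. Other agents see only its actions and respond to what those actions suggest. Karabag et al. [1] study this situation as a repeated Stackelberg game and call the leader's loss, relative to full information, the *inferability gap*.

Their main result is that the gap at interaction $k$ is of order at most $1/\sqrt{k}$, with a coefficient that vanishes for deterministic strategies. It consists of four statements, covering parametric games (Theorem 1), maximum entropy followers (Corollary 1), rational or classifying followers (Theorem 2), and dynamic games (Theorem 3). We prove all four under the same numbering, with one necessary correction to the last. We use only calculus and textbook probability.

The simplification comes from never measuring the distance between two maximum entropy responses. Instead, we move the follower's belief along the segment from the true strategy to the estimate. The derivative of the leader's return is then a covariance, which we bound directly. The resulting bound involves only scalar averages of the follower's payoff differences, so no concentration theorem for empirical distributions is needed.

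The gain differs among the statements. For Theorems 1 and 2, our proofs are the arguments of [1] reduced to one line each, and we claim no new idea. For Corollary 1 and Theorem 3, the route is different and the bounds are stronger.

The correction concerns the continuation probability $\gamma$, which appears as a factor in the dynamic bound of [1]. That bound is false for small $\gamma$, and the lemma from which it is derived fails for every $\gamma<1/2$ (Section V). We obtain the bound with this factor replaced by $\max\{\gamma,1/2\}$, and hence exactly as printed when $\gamma\ge 1/2$.

*Related work:* The closest works are [1] and its conference version [2], and we know of no other proofs of these bounds. Earlier, Muthukumar and Sahai [3] studied robust commitments against a rational follower in the same sampling model.

The dynamic proof in [1] combines a Lipschitz bound for softmax [4], the simulation lemma [5], and three lemmas from [6]. Those three are a random-sample-size extension of the $L_1$ deviation inequality of [7], a binomial tail bound, and a tail bound for sums of geometric variables based on [8]. We invoke none of these results.

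Our techniques have known origins. The derivative formula is the likelihood-ratio identity of policy gradient methods [9]. Orthogonality of the score increments is used in [10] to obtain a Lipschitz constant of order $(1-\gamma)^{-3/2}$ for discounted returns, and [11] also compares policies through entire trajectories. A sharp one-step estimate for softmax follows from [12].

Inequality (10) is the Kearns–Saul inequality [13], which has other proofs in [14], [15]. We derive it from the tangent-line bound of Jaakkola and Jordan [16]. Handling a random sample size by an exponential supermartingale is standard [17]. Our contribution is to assemble these ideas into a direct proof of the inferability bounds.

## II. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\Delta^m$ for the probability simplex, and $\operatorname{osc}(g)=\max_j g_j-\min_j g_j$. For $\lambda>0$, the softmax function is $\sigma_\lambda(g)_j=e^{\lambda g_j}/\sum_l e^{\lambda g_l}$. A random variable confined to an interval of length $\ell$ has variance at most $\ell^2/4$, since it stays within $\ell/2$ of the midpoint.

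Two quantities describe the randomness of $x\in\Delta^m$:

$$
\nu(x)^2=\sum_i x_i(1-x_i),\qquad
\varphi(x)=\min_{C\subseteq\{1,\dots,m\}}\frac{1}{1-2x(C)}\log\frac{1-x(C)}{x(C)} .
$$

Here $x(C)=\sum_{i\in C}x_i$. The minimized expression is read as $2$ when $x(C)=1/2$ and as $\infty$ when $x(C)\in\{0,1\}$. It is symmetric about $1/2$ and decreasing on $(0,1/2]$, so this definition of $\varphi$ agrees with that of [1].

## III. Problem Formulation: Returns Under an Inferred Strategy

The leader's strategy $x$ is fixed throughout. A follower who believes the strategy to be $z$ plays $y(z)$. Let $R(z)$ be the leader's expected return from playing $x$ against $y(z)$. At interaction $k\ge2$, the follower holds an estimate $\hat x_k$ formed from the first $k-1$ interactions. The returns under full information and under inference are

$$
SR(x)=R(x),\qquad IR_k(x)=\mathbb E\,R(\hat x_k).
$$

### A. Static Parametric Games

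Strategies are indexed by parameters $x\in X$ and $y\in Y$. The leader's expected utility is $F(x,y)$, and $y(z)$ is the follower's unique best response to $z$. Thus $R(z)=F(x,y(z))$. The estimator $\hat x_k\in X$ is arbitrary.

### B. Static Bimatrix Games

The leader and follower have utility matrices $A,B\in\mathbb R^{m\times n}$, each with entries in an interval of length one, and $R(z)=x^\top Ay(z)$. We take $m,n\ge2$, since otherwise the gap is zero. There are three types of follower:

- A *maximum entropy* follower plays $y(z)=\sigma_\lambda(B^\top z)$.
- A *rational* follower best responds to $z$.
- A *classifying* follower best responds to the member of a fixed finite list of strategies under which $z$ has the greatest likelihood.

The estimate $\hat x_k$ is the empirical distribution of $k-1$ independent leader actions. Adding the variances of its coordinates gives

$$
\mathbb E\|\hat x_k-x\|^2=\frac{\nu(x)^2}{k-1}. \tag{1}
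$$

### C. Dynamic Games with Myopic Followers

The state space $\mathcal S$ is finite. At a nonterminal state $s$, the leader draws an action from $x(s)\in\Delta^m$, and the follower independently draws one from $\sigma_\lambda(B(s)^\top z(s))\in\Delta^n$. The state and actions determine the law of the next state. An interaction ends upon reaching a terminal state, and $R(z)$ is the leader's expected total utility.

Each $B(s)$ has entries in an interval of length one. The leader's utilities satisfy $|A(s)_{ij}|\le1$, which includes the $[0,1]$ scale of the simulation lemma used in [1].

Let $N_s$ count the visits to $s$ in the first $k-1$ interactions. The estimate $\hat x_k(s)$ is the empirical distribution of the leader's actions at these visits, and it is arbitrary if $N_s=0$. Estimates are updated only between interactions. The dynamic bound of [1] is a high-probability statement, so it concerns the gap given the history, $R(x)-R(\hat x_k)$.

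## IV. Performance Bounds Under Inference

**Summary of the argument:** Suppose that

$$
R(x)-R(z)\le L\|z-x\|\quad\text{for all } z. \tag{2}
$$

Putting $z=\hat x_k$ and taking expectations gives

$$
SR(x)-IR_k(x)\le L\,\mathbb E\|\hat x_k-x\|\le L\sqrt{\mathbb E\|\hat x_k-x\|^2}. \tag{3}
$$

Each static bound follows by finding $L$ and summing (3) over $k$. The dynamic bound combines an analogue of (2) with two applications of Markov's inequality.

### A. Achievability Bound for Static Parametric Games

**Theorem 1.** *Suppose that $\mathbb E\|\hat x_k-x\|^2\le MSE_k$ for $k=2,\dots,K$, that $F(x,\cdot)$ is $L^{\mathrm l}$-Lipschitz, and that $y(\cdot)$ is $L^{\mathrm f}$-Lipschitz. Then*

$$
\sum_{k=2}^K\big(SR(x)-IR_k(x)\big)\le\sum_{k=2}^K L^{\mathrm l}L^{\mathrm f}\sqrt{MSE_k}.
$$

*Proof.* We have $R(x)-R(z)\le L^{\mathrm l}\|y(x)-y(z)\|\le L^{\mathrm l}L^{\mathrm f}\|z-x\|$. Apply (3). ∎

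The proof in [1] integrates against a density of $\|\hat x_k-x\|$. No density is needed, and none exists in the bimatrix case.

### B. Achievability Bound for Bimatrix Games Against Maximum Entropy Followers

The following bound is smaller than the one in [1] by a factor of $n$.

**Corollary 1.** *Against a maximum entropy follower,*

$$
\sum_{k=2}^K\big(SR(x)-IR_k(x)\big)\le\sum_{k=2}^K\frac{\lambda\sqrt m\,\nu(x)}{4\sqrt{k-1}}.
$$

*Proof.* For $\theta\in[0,1]$, put $z_\theta=x+\theta(z-x)$ and $y_\theta=\sigma_\lambda(B^\top z_\theta)$. Let $g=B^\top(z-x)$. Then

$$
\frac{d}{d\theta}\log (y_\theta)_j=\lambda\,(g_j-y_\theta^\top g). \tag{4}
$$

Hence, by Cauchy–Schwarz and the variance bound of Section II,

$$
\Big|\frac{d}{d\theta}R(z_\theta)\Big|
=\lambda\,\big|\operatorname{Cov}_{j\sim y_\theta}\big((A^\top x)_j,\,g_j\big)\big|
\le\frac{\lambda}{4}\operatorname{osc}(g).
$$

The difference of two columns of $B$ lies in $[-1,1]^m$, so

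$$
\operatorname{osc}(g)=\max_{j\ne l}\,(B_{\cdot j}-B_{\cdot l})^\top(z-x)\le\sqrt m\,\|z-x\|. \tag{5}
$$

Integrating over $\theta$ gives (2) with $L=\lambda\sqrt m/4$. Apply (3) and (1). ∎

### C. Achievability Bound for Bimatrix Games Against Rational or Classifying Followers

Suppose that the best response to $x$, or the class of $x$, is unique. Let $d(x)>0$ be the distance from $x$ to the strategies at which another response is optimal, or another class is most likely, respectively.

**Theorem 2.** *Against a rational or classifying follower,*

$$
\sum_{k=2}^K\big(SR(x)-IR_k(x)\big)\le\sum_{k=2}^K\frac{\nu(x)}{d(x)\sqrt{k-1}}.
$$

*Proof.* We have $R(x)-R(z)\le\mathbf 1\{\|z-x\|\ge d(x)\}\le\|z-x\|/d(x)$. Apply (3) and (1). ∎

### D. Achievability Bound for Dynamic Games Against Myopic Maximum Entropy Followers

We keep the two assumptions of [1].

**Assumption 1.** At every state and under every pair of actions, the interaction continues with probability at most $\gamma<1$.

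**Assumption 2.** Under every stationary follower strategy, an interaction reaches each nonterminal state with probability at least $\rho>0$. After a visit, it returns to that state with probability at least $\mu>0$.

With $s$ ranging over the nonterminal states, define

$$
\Gamma=\sqrt{\frac{1+\gamma}{(1-\gamma)^3}},\qquad
\varphi_*=\min_s\varphi(x(s)),\qquad
D(z)=\max_s\operatorname{osc}\big(B(s)^\top(z(s)-x(s))\big).
$$

Three lemmas are proved in full in the appendix. The first repeats the computation of Section IV-B along a trajectory.

**Lemma 1.** *For every $z$, we have $|R(x)-R(z)|\le\lambda\Gamma D(z)/2$.*

**Lemma 2.** *For every nonterminal $s$, every $h\in[-1,1]^m$, and all $u,w>0$,*

$$
\Pr\big(N_s\ge w,\ \ h^\top(\hat x_k(s)-x(s))\ge u\big)\le e^{-w\varphi(x(s))u^2/4}.
$$

**Lemma 3.** *For every nonterminal $s$,*

$$
\Pr\Big(N_s<\frac{\rho(k-1)}{4(1-\mu)}\Big)\le e^{-\rho(k-1)/4}.
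$$

**Theorem 3.** *Let $\delta\in(0,1)$, $\ell=\log(3|\mathcal S|/\delta)$, and $\Lambda=\ell+\log\binom n2$. Under Assumptions 1 and 2, if $\rho(k-1)\ge4\ell$, then with probability at least $1-\delta$,*

$$
|R(x)-R(\hat x_k)|\le2\lambda\Gamma\sqrt{\frac{(1-\mu)\Lambda}{\rho(k-1)\varphi_*}}. \tag{6}
$$

*Proof.* Put $w=\rho(k-1)/(4(1-\mu))$. By Lemma 3, all the $N_s$ are at least $w$ except with probability at most $|\mathcal S|e^{-\ell}=\delta/3$. If $\varphi_*=\infty$, the leader is deterministic and $\hat x_k=x$ on this event, so we are done.

Otherwise, put $u=2\sqrt{\Lambda/(w\varphi_*)}$. Apply Lemma 2 at each state $s$ to the $n(n-1)$ column differences of $B(s)$. By the equality in (5), we have $D(\hat x_k)<u$ outside a further event of probability at most $|\mathcal S|n(n-1)e^{-\Lambda}=2\delta/3$. Lemma 1 now gives (6). ∎

The form stated in [1] follows by comparing constants.

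**Corollary 2.** *Under Assumptions 1 and 2, let $\epsilon>0$, $\delta\in(0,1)$, and*

$$
k\ge\frac6\rho\max\Big\{\frac{320m}{\epsilon^2}\log\Big(\frac1\epsilon\Big)\log\Big(\frac{9|\mathcal S|}{5\delta}\Big)(1-\mu),\ \log\frac{3|\mathcal S|}{\delta}\Big\}. \tag{7}
$$

*Then, with probability at least $1-\delta$,*

$$
|R(x)-R(\hat x_k)|\le\frac{\lambda n\Gamma\epsilon}{2\sqrt{\varphi_*}}
\le\frac{\lambda n\sqrt m\,\max\{\gamma,1/2\}\,\epsilon}{\sqrt2\,(1-\gamma)^2\sqrt{\varphi_*}}. \tag{8}
$$

*Proof.* Since $\ell\ge\log3$, condition (7) gives $k\ge6$. Thus $k-1\ge5k/6$ and $\rho(k-1)\ge5\ell$, so Theorem 3 applies. Also $\log(9|\mathcal S|/(5\delta))\ge\ell/2$, and hence

$$
\rho(k-1)\epsilon^2\ge5(1-\mu)\,\ell\,\max\{160m\log(1/\epsilon),\ \epsilon^2\}\ge4(1-\mu)\ell. \tag{9}
$$

For the last step, either $\epsilon^2\ge4/5$ or $\log(1/\epsilon)>1/10$.

Next, $\binom n2\le3^{n-2}$ gives $\Lambda\le(n-1)\ell\le n^2\ell/4$. Substituting this and (9) into (6) proves the first inequality in (8). The second follows from $\Gamma\le(1-\gamma)^{-2}$ and $m\ge2$. ∎

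**Remark.** Lemma 2 also gives the exponential version of Theorem 2 noted in [1]. In a static game, $\|\hat x_k-x\|\ge d(x)$ forces $h^\top(\hat x_k-x)\ge d(x)$ for some $h\in\{\pm1\}^m$. Taking $w=k-1$ yields

$$
SR(x)-IR_k(x)\le2^m e^{-(k-1)\varphi(x)d(x)^2/4}.
$$

## V. Examples

Theorem 3 of [1] asserts that, under (7), the gap is at most the right side of (8) with $\gamma$ in place of $\max\{\gamma,1/2\}$. Two games with one nonterminal state explain the correction.

### A. The Printed Dynamic Bound Fails for Small $\gamma$

Let $m=n=2$, $\lambda=1$, $x=(1/2,1/2)$, and $B=I$. The leader earns $1$ when the follower takes action 1 and earns $0$ otherwise. Play continues with probability $\gamma$ regardless of the actions. Both assumptions hold with $\rho=1$ and $\mu=\gamma$, and

$$
R(z)=\frac1{(1-\gamma)(1+e^{z_2-z_1})}.
$$

Take $\epsilon=\delta=1/4$. Fix an even $k$ that satisfies (7) with $\mu=0$, and hence for every $\gamma$. With probability $(1-\gamma)^{k-1}/2$, each of the first $k-1$ interactions lasts one step and the leader takes action 2 in a majority of them. On this event,

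$$
R(x)-R(\hat x_k)\ge\frac12-\frac1{1+e^{1/(k-1)}}>0.
$$

As $\gamma\to0$, the probability of this event tends to $1/2>\delta$, while the printed bound tends to zero.

### B. The Origin of the Threshold $1/2$

Lemma 4 of [1] states that changing the follower's strategy by at most $\epsilon$ in $L_1$ at each state changes the return by at most $\gamma\epsilon/(1-\gamma)^2$. This omits the change in immediate utility.

Let follower action 1 pay the leader $1$ and continue with probability $\gamma$. Let action 2 pay $0$ and end the interaction. The follower strategy $(1-\eta,\eta)$ is at $L_1$ distance $2\eta$ from $(1,0)$, and its return is

$$
\frac{1-\eta}{1-\gamma+\gamma\eta}=\frac1{1-\gamma}-\frac{\eta}{(1-\gamma)^2}+O(\eta^2).
$$

That lemma therefore fails for every $\gamma<1/2$. Corollary 2 recovers the printed bound for all remaining values of $\gamma$.

## VI. Conclusions

The static inferability bounds are expectations of the pointwise inequality (2). For maximum entropy followers, one differentiation supplies that inequality and its dynamic analogue. The dynamic bound then needs only a scalar deviation estimate and a count of visits. Besides shortening the argument, this route improves the dependence on the horizon and on the numbers of actions. In particular, (6) has no explicit dependence on $m$ and grows only as $\sqrt{\log n}$.

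## Appendix: Proofs of the Technical Results

*Proof of Lemma 1.* Let the follower respond to $z_\theta=x+\theta(z-x)$. Let $\tau$ be the number of steps played and $W$ the leader's total utility. Then $|W|\le\tau$ and $\Pr(\tau>t)\le\gamma^t$, so

$$
\mathbb E\tau\le\frac1{1-\gamma},\qquad
\mathbb EW^2\le\sum_{t\ge0}(2t+1)\gamma^t=\frac{1+\gamma}{(1-\gamma)^2}.
$$

The probability of a trajectory depends on $\theta$ only through the follower's action probabilities. Its logarithmic derivative $Z$ is therefore a sum of terms (4), one for each step played. Given the trajectory up to the current state, each term has mean zero and variance at most $\lambda^2D(z)^2/4$. The terms are thus orthogonal, and $\mathbb EZ^2\le\lambda^2D(z)^2\,\mathbb E\tau/4$. By Cauchy–Schwarz,

$$
\Big|\frac d{d\theta}R(z_\theta)\Big|=|\mathbb E[WZ]|\le\sqrt{\mathbb EW^2\,\mathbb EZ^2}\le\frac{\lambda\Gamma D(z)}2 .
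$$

Termwise differentiation is valid because the finitely many trajectories of length $t$ contribute at most $\lambda D(z)t^2\gamma^{t-1}$ in absolute value, uniformly in $\theta$. Integrate over $\theta\in[0,1]$. ∎

*Proof of Lemma 2.* Write $x$ for $x(s)$ and $\varphi$ for $\varphi(x(s))$. If $x$ is deterministic, both sides vanish, so assume $\varphi<\infty$. We first show that, for every real $\theta$,

$$
\mathbb E_{a\sim x}\,e^{\theta(h_a-h^\top x)}\le e^{\theta^2/\varphi}. \tag{10}
$$

The left side is convex in $h$, so we may take $h\in\{\pm1\}^m$. Let $p$ be the probability that $h_a=-1$. The cases $p\in\{0,1\}$ are trivial. Otherwise put $r=\frac12\log\frac{1-p}{p}$, so that $h^\top x=1-2p=\tanh r$ and $2r/\tanh r\ge\varphi$.

The function $v\mapsto\log\cosh\sqrt v$ is concave, because its derivative $\tanh(\sqrt v)/(2\sqrt v)$ decreases. It lies below its tangent at $r^2$, and so

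$$
\log\mathbb E\,e^{\theta h_a}=\log\frac{\cosh(r+\theta)}{\cosh r}
\le\frac{\tanh r}{2r}\,(2r\theta+\theta^2)\le\theta\,h^\top x+\frac{\theta^2}{\varphi},
$$

with $\tanh r/r$ read as $1$ at $r=0$. This is (10).

Now list the steps of the first $k-1$ interactions in order. Start a product at $1$. Whenever the leader takes an action $a$ at $s$, multiply it by $e^{\theta(h_a-h^\top x)-\theta^2/\varphi}$. Given the past, that action has law $x$, so (10) makes the product a nonnegative supermartingale. By Fatou's lemma, its final value

$$
M=\exp\Big(N_s\big[\theta\,h^\top(\hat x_k(s)-x)-\theta^2/\varphi\big]\Big)
$$

has expectation at most $1$. For $\theta=\varphi u/2$, the event in the lemma implies $M\ge e^{w\varphi u^2/4}$. Apply Markov's inequality. ∎

*Proof of Lemma 3.* Put $c=1-\mu$. A return to $s$ requires play to continue, so $\mu\le\gamma$ and $c>0$.

Condition on the history before an interaction. The follower's strategy is fixed during that interaction, so the states form a Markov chain. Let $V$ be its number of visits to $s$, and let $f=\mathbb E[e^{-cV}\mid V\ge1]\le1$. After the first visit, the chain returns with probability at least $\mu$ and then starts afresh. Hence

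$$
(2-\mu)f\le e^{c}f\le(1-\mu)+\mu f,
$$

which gives $f\le1/2$. Since $\Pr(V\ge1)\ge\rho$, we obtain $\mathbb Ee^{-cV}\le1-\rho/2\le e^{-\rho/2}$.

This holds for every history, so successive conditioning gives $\mathbb Ee^{-cN_s}\le e^{-\rho(k-1)/2}$. By Markov's inequality,

$$
\Pr\big(cN_s<\rho(k-1)/4\big)\le e^{\rho(k-1)/4}\,\mathbb Ee^{-cN_s}\le e^{-\rho(k-1)/4}.
$$

∎
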